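# An Equivalent System from Linear Programming on Which Newton's Method Converges from Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set of points from which Newton's method converges depends on the equations chosen to represent a problem. For the central path of a nondegenerate linear program, Villalobos, Tapia, and Zhang showed that passing from the barrier system to the primal-dual system keeps the radius of convergence from shrinking to zero. We show that a further change of system makes the radius infinite. Consider any linear program with strictly feasible primal and dual points, degenerate or not, any barrier parameter $\mu>0$, and an upper bound on the size of the corresponding central point. We give an explicit real-analytic equivalent system, with two more scalar unknowns than the primal-dual system, on which Newton's method with unit steps converges Q-quadratically from every starting point. In exact arithmetic it reaches relative accuracy $\varepsilon$ in $O(\sqrt n\log(RS_0)+\log\log(1/\varepsilon))$ iterations, where $R$ is the scaled bound and $S_0$ is the scaled size of the starting point. The absolute constant is large. We also prove that, except for trivial constraint matrices, no system polynomial in its unknowns and in the data $(b,c)$ has an infinite radius on an open set of data.

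**Key words.** Newton's method; equivalent systems; sphere of convergence; global convergence; polynomial complexity; linear programming

## 1 Introduction

Newton's method for a square system $F(v)=0$ is the iteration $v^+=v-F'(v)^{-1}F(v)$. Its standard theory is local [8]. Convergence from every point is classical under restrictive hypotheses, such as convexity of $F$ together with nonnegativity of $F'(v)^{-1}$ [14]. Otherwise one adds a line search, a trust region, or an outer loop that moves a parameter. In this paper we leave the iteration alone and change the system.

Linear programming provides a well-known example of what such a change can do. The central path is described both by the optimality conditions of the log-barrier problem and by the perturbed primal-dual conditions. El-Bakry, Tapia, Tsuchiya, and Zhang [9] showed that the two descriptions lead to different Newton iterates. Villalobos, Tapia, and Zhang [20] measured the difference by the *sphere of convergence*. For nondegenerate problems, they proved that its radius is of order $\mu$ for the barrier system and is bounded away from zero for the primal-dual system. For degenerate problems, their experiments showed both radii tending to zero. To obtain global convergence they used damping and path following.

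Their work raises the question of how much can be gained from the choice of system alone. We prove the following.

* Under strict feasibility, and given a bound on the size of the central point, there is an explicit analytic equivalent system whose sphere of convergence is the whole space. From any start, the iteration count is of order $\sqrt n$ times a logarithm, as for short-step interior-point methods (Theorem 3.1). Each iteration costs one linear solve of the usual primal-dual form.
* For a nontrivial constraint matrix, no system that is polynomial in the unknowns and the data has an infinite sphere on an open set of data, however many auxiliary unknowns it has (Theorem 4.1).
* The first result extends to strictly feasible monotone linear complementarity problems. For the self-dual embedding of an arbitrary linear program, the required bound depends only on the dimension and $\mu$ (Section 5).

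Unit Newton steps with a $\sqrt n$ bound go back to Renegar [16] and Kojima, Mizuno, and Yoshise [12]. Those methods start near the central path and change the equations after every step. The full-step infeasible method of Roos [17] also changes the equations. It uses a prescribed starting point and, as we do, a bound on the solution. Smoothing methods accept arbitrary starting points but rely on line searches [5, 15]. We know of no earlier fixed smooth system for this problem on which the unmodified Newton iteration has a polynomial bound from every starting point.

Several ingredients come from earlier work. The square-root form of the complementarity equation is due to Smale [19], Chen and Harker [6], and Kanzow [11]. Qi, Sun, and Zhou [15] treat a smoothing parameter as an unknown. Ben-Israel [3] and Albersmeyer and Diehl [1] study how modified functions and auxiliary unknowns alter Newton's method. Jiang, Kyng, and Zöcklein [10] recently used the square-root form in a mirror descent method, with a Bregman divergence of essentially the same curvature as ours. In our system that divergence appears as the linearization error of one equation, and it sets the direction in which Newton's method moves a continuation parameter.

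Section 2 introduces the systems. Section 3 analyzes Newton's method on the new one. Section 4 treats polynomial systems and the plain square-root system. Section 5 gives the extensions, and Section 6 concludes.

## 2 Equivalent Formulations

We consider the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$. Its dual constraints are $A^Ty+z=c$, $z\ge 0$. Let $e$ be the vector of ones, $X=\operatorname{diag}(x)$, and $Z=\operatorname{diag}(z)$. For $\mu>0$, the barrier system and the primal-dual system are

$$F_B(x,y)\equiv\begin{bmatrix}A^Ty+\mu X^{-1}e-c\\ Ax-b\end{bmatrix}=0\qquad(x>0), \tag{2}$$

$$F_P(x,y,z)\equiv\begin{bmatrix}A^Ty+z-c\\ Ax-b\\ XZe-\mu e\end{bmatrix}=0\qquad(x,z>0). \tag{3}$$

### Central Path

**Interiority Assumption.** The matrix $A$ has rank $m$, and there is a primal-dual feasible point with $x,z>0$.

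Under this assumption, system (3) has exactly one solution for each $\mu>0$ (see [18]). We fix $\mu$ and denote the solution by $(x^*,y^*,z^*)$.

Products, quotients, and scalar functions of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. With any pair $(x,z)$ we associate

$$u=\frac{x-z}{2\sqrt\mu},\qquad p=\frac{x+z}{2\sqrt\mu},\qquad g(u)=\sqrt{1+u^2}.$$

Since $x_iz_i=\mu(p_i^2-u_i^2)$, system (3), with its sign conditions, is equivalent to

$$A^Ty+z=c,\qquad Ax=b,\qquad p=g(u). \tag{4}$$

### The Lifted System

Put $g^*=g(u^*)=p^*$ and $G=\max_i g_i^*\ge1$. Let $K=\lceil10^6\sqrt n\,\rceil$, and let $R$ be any number such that

$$R\ \ge\ 100\,nG=\frac{50\,n\,\|x^*+z^*\|_\infty}{\sqrt\mu}. \tag{5}$$

Any strictly feasible pair $(\bar x,\bar z)$ supplies such a number, because $\bar z^Tx^*+\bar x^Tz^*=n\mu+\bar x^T\bar z$.

We introduce two scalar unknowns $s$ and $t$, and define

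$$a=\sqrt{1+t^2},\qquad \tau=\frac1a,\qquad \gamma=\frac{R^2}{R^2+t^2},\qquad W=1+(t+a)^K,$$

$$\Psi(u)=\sum_{i=1}^n\bigl[g(u_i)-\log(1+g(u_i))\bigr],\qquad E=10^5\bigl(\Psi(u)-s\bigr).$$

The lifted system, in the unknowns $v=(x,y,z,s,t)$, is

$$F_L(v)\equiv\begin{bmatrix}A^Ty+z-\tau c\\ Ax-\tau b\\ p-\gamma\,g(u)\\ E\\ W(1+E^2)+t-2\end{bmatrix}=0. \tag{6}$$

The map $F_L$ is real-analytic on all of $\mathbb R^{2n+m+2}$. If $E=0$, the left side of the last equation is strictly increasing in $t$ and vanishes at $t=0$. There $\tau=\gamma=1$, and the first three blocks reduce to (4). Hence (6) has exactly one solution,

$$v^*=(x^*,y^*,z^*,\Psi(u^*),0).$$

The two added equations work as follows. After a Newton step, $E$ measures the relative length of that step. If the step was long, the next one increases $t$, which moves the first three blocks toward a linear system. Once the steps are suitably short they stay short, and $t$ returns to zero. Thus continuation and recovery from a poor start are both carried out by the Newton iteration itself.

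## 3 Sphere of Convergence: Analysis

Throughout this section, the interiority assumption and (5) hold.

### 3.1 Preliminaries

**Definition** (cf. [20]). The *radius of the sphere of convergence* at a solution $v^*$ is the supremum of all $r\ge0$ such that Newton's method is well defined and converges to $v^*$ whenever $0<\|v^0-v^*\|<r$.

The linear equations enter the estimates through one fact. If $Ax=0$ and $z\in\operatorname{range}(A^T)$, then $\mu(\|p\|^2-\|u\|^2)=x^Tz=0$. We use only the inequality

$$\|u\|\le\|p\|\qquad\text{for all such pairs }(x,z). \tag{7}$$

Consider a Newton step $v^+=v+\Delta v$. Unmarked quantities are evaluated at $v$, and those marked $+$ at $v^+$. We write $g=g(u)$, $g'=u/g$, and

$$\delta=1-\gamma,\qquad D=\delta'(t)\Delta t,\qquad \hat\tau=\tau+\tau'(t)\Delta t,\qquad \eta=\frac{K\Delta t}{a},\qquad \rho=\Bigl\|\frac{\Delta u}{g}\Bigr\|.$$

Step $k$ is the step from $v^k$ to $v^{k+1}$. Its scalar quantities carry the subscript $k$.

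**Lemma 3.1.1** *The Jacobian of $F_L$ is nonsingular everywhere. The Newton step satisfies*

$$\bigl(W'(1+E^2)+1\bigr)\Delta t=W(E^2-1)+2-t, \tag{8}$$

$$Ax^+=\hat\tau b,\qquad A^Ty^++z^+=\hat\tau c, \tag{9}$$

$$p^+=\gamma(g+g'\Delta u)-Dg, \tag{10}$$

$$E^+=10^5\bigl[\Psi(u^+)-\Psi(u)-\nabla\Psi(u)^T\Delta u\bigr]. \tag{11}$$

*Proof.* Suppose $F_L'(v)\Delta v=0$. The fourth block says that the derivative of $E$ along $\Delta v$ is zero. Since $W'>0$, the fifth block then gives $\Delta t=0$. The first two blocks and (7) give $\|\Delta u\|\le\|\Delta p\|$, while the third gives $\Delta p=\gamma g'\Delta u$. As $|\gamma g_i'|<1$, we get $\Delta u=\Delta p=0$. It follows that $\Delta y=0$ and $\Delta s=0$.

Along the Newton step, the derivative of $E$ equals $-E$. This gives (11), and substitution in the linearized fifth block gives (8). Equations (9) and (10) are the linearizations of the other blocks. □

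**Lemma 3.1.2** *Every Newton step has $t^+\ge0$. If $t\ge0$, then*

*(a) $|\eta|\le2$;*

*(b) $\eta\ge1/3$ if $|E|\ge2$;*

*(c) $\eta\le-1/12$ if $|E|\le0.04$ and $Kt\ge0.1$;*

*(d) $Kt^+\le(Kt)^2+3E^2$ if $Kt\le0.1$.*

*Proof.* Put $\Lambda=(t+a)^K$, so that $W'=K\Lambda/a$. By (8),

$$\bigl(W'(1+E^2)+1\bigr)t^+=E^2(tW'+W)+(tW'-W+2). \tag{12}$$

The last bracket is nonnegative because $W$ is convex and $W(0)=2$. For $t\ge 0$, clearly $tW'+W>0$. For $t=\sinh\sigma<0$, we have $tW'=K\tanh\sigma\,\exp(K\sigma)\ge K\sigma\exp(K\sigma)>-1$, so again $tW'+W>0$. Thus $t^+\ge0$.

Let $t\ge0$. Then $\Lambda\ge1+Kt$, $\Lambda\ge a$, and

$$\eta=\frac{(\Lambda+1)E^2-(\Lambda-1+t)}{\Lambda(1+E^2)+a/K}.$$

The numerator lies between $\Lambda(E^2-2)$ and $2\Lambda E^2$. The denominator lies between $\Lambda(1+E^2)$ and $\Lambda(1+E^2+1/K)$. These bounds give (a) and (b).

In case (c) we have $\Lambda-1\ge\Lambda/11$. The numerator is then at most $-0.087\Lambda$, and the denominator is at most $1.002\Lambda$.

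For (d), convexity gives $W-2\ge Kt$. Therefore

$$\frac{tW'-W+2}{W'}\le t\Bigl(1-\frac a\Lambda\Bigr)\le t\log\Lambda\le Kt^2.$$

Also $W/W'\le2a/K$. Now (12) yields $Kt^+\le(Kt)^2+E^2(Kt+2a)$, and $Kt+2a\le3$. □

Put $\omega=a^2/(R^2+t^2)$. For $t\ge0$, direct differentiation gives $t\delta'=2\gamma\delta$ and $0\le\delta'\le2\omega/a$. It also gives

$$\delta\le\omega\le1,\qquad |D|\le\frac{2\omega|\eta|}K,\qquad \Bigl|\frac{\hat\tau}{\tau}-1\Bigr|\le\frac{|\eta|}K,\qquad \Bigl|\frac{a^+}a-1\Bigr|\le\frac{|\eta|}K. \tag{13}$$

**Definition.** A step is *short* if $\rho\le0.01$, and *long* otherwise. A short step is *regular* if $t\ge0$ and

$$D\ \ge\ -\frac\delta2-\frac{\tau}{R\|g\|}. \tag{14}$$

**Lemma 3.1.3** *After a long step, $E^+\ge2$. After a short step, $0\le E^+\le10^5\rho^2$, and the remainder $\xi=g^+-g-g'\Delta u$ satisfies*

$$0.99\,g_i\le g_i^+\le1.01\,g_i,\qquad 0\le\xi_i\le\frac{0.6}{g_i^+}\Bigl(\frac{\Delta u_i}{g_i}\Bigr)^2. \tag{15}$$

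*Proof.* Each term of $\Psi$ has second derivative $1/(g(1+g))$, which lies between $1/(2g^2)$ and $1/g^2$. Put $\ell_i=|\Delta u_i|/g_i$. Since $g$ is 1-Lipschitz, $g(u_i+\sigma\Delta u_i)$ lies between $(1-\sigma\ell_i)g_i$ and $(1+\sigma\ell_i)g_i$ for $\sigma\in[0,1]$. By Taylor's formula, the bracket in (11) is at least

$$\sum_i\frac12\int_0^1\frac{(1-\sigma)\ell_i^2}{(1+\sigma\ell_i)^2}\,d\sigma=\frac12\sum_i\bigl(\ell_i-\log(1+\ell_i)\bigr)\ge\frac{\rho^2}{4(1+\rho)}.$$

This exceeds $2\cdot10^{-5}$ when $\rho>0.01$. For a short step, the bracket is at most $\rho^2/(2\cdot0.99^2)$. The bounds (15) follow in the same way from $g''=g^{-3}$. □

### 3.2 Sphere of Convergence for System (6)

We first bound the iterate produced by a regular step. We then show that regular steps persist, and that one must occur.

**Lemma 3.2.1** *After a regular step, $\delta\|g^+\|^2\le11n$ and $\|g^+\|\le0.03\,aR$.*

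*Proof.* By (9), inequality (7) applies to $(x^+-\hat\tau x^*,\,z^+-\hat\tau z^*)$. Hence

$$\|u^+-\hat\tau u^*\|\le\|p^+-\hat\tau g^*\|. \tag{16}$$

This holds for every Newton step. Squaring and using $g^2-u^2=1$, we obtain

$$\sum_i\Bigl[(g_i^+)^2-(p_i^+)^2+2\hat\tau\,(p_i^+g_i^*-u_i^+u_i^*)\Bigr]\le n(1+\hat\tau^2). \tag{17}$$

We bound each summand from below. Let $\bar D=\max\{D,-\delta/2\}$, so that $|\bar D|\le|D|$. Define

$$\theta_i=\delta+\bar D\,\frac{g_i}{g_i^+},\qquad \beta_i=\theta_ig_i^++\gamma\xi_i,\qquad r_i=(\bar D-D)g_i.$$

Then (10) reads $p_i^+=g_i^+-\beta_i+r_i$. From (13)–(15),

$$0.49\,\delta\le\theta_i\le1.01\,\omega,\qquad \theta_ig_i^+\le\beta_i\le1.1\,g_i^+,\qquad 0\le r_i\le\tau/R.$$

It follows that

$$(g_i^+)^2-(p_i^+)^2=\beta_i(2g_i^+-\beta_i)-2r_i(g_i^+-\beta_i)-r_i^2\ \ge\ 0.9\,\theta_i(g_i^+)^2-\frac{3\tau g_i^+}R.$$

Next let $\zeta_i=g_i^+g_i^*-u_i^+u_i^*$. If $u_i^+=\sinh\sigma$ and $u_i^*=\sinh\sigma^*$, then $\zeta_i=\cosh(\sigma-\sigma^*)$. Since $\log\cosh$ is 1-Lipschitz,

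$$\zeta_i\ge\tfrac12\max\{g_i^+/g_i^*,\ g_i^*/g_i^+\}.$$

In particular, (15) gives $\xi_ig_i^*\le10^{-3}\zeta_i$. Therefore

$$p_i^+g_i^*-u_i^+u_i^*\ \ge\ \zeta_i-\beta_ig_i^*\ \ge\ 0.999\,\frac{g_i^+}{2G}-\theta_ig_i^+G.$$

Finally, $\tau^2\omega\le R^{-2}$ and (5) give

$$2\hat\tau\theta_ig_i^+G\le\tfrac12\theta_i(g_i^+)^2+2\hat\tau^2\theta_iG^2\le\tfrac12\theta_i(g_i^+)^2+10^{-3}.$$

We substitute these bounds in (17) and use $3/R\le0.03/G$. The result is

$$0.19\,\delta\|g^+\|^2+0.96\,\frac\tau G\,\|g^+\|_1\le2.01\,n.$$

Both claims follow, the second by (5). □

**Lemma 3.2.2** *If step $k$ is regular, then so is step $k+1$, and*

$$\rho_{k+1}\le2\rho_k^2+10^{-4}\bigl(|\eta_k|+|\eta_{k+1}|\bigr)\le6\cdot10^{-4}. \tag{18}$$

*Proof.* We take $k=0$ for brevity. In this proof $u$, $g$, $g'$ are evaluated at $v^1$, and $\xi$ is the remainder of step $0$. Put

$$h=\frac{|\eta_0|+|\eta_1|}K\le4\cdot10^{-6},\qquad \kappa=\frac{\hat\tau_1}{\hat\tau_0}.$$

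By (13), $|\kappa-1|\le3h$. Let $\Delta u$ be the increment in step $1$, and let $d=\Delta u-(\kappa-1)u$.

By (9), inequality (7) applies to the $(x,z)$ part of $v^2-\kappa v^1$. The $u$-vector of this pair is $d$. Equation (10) shows that the $p$-vectors of $v^1$ and $v^2$ are, respectively,

$$\gamma_0(g-\xi)-D_0g^0\qquad\text{and}\qquad\gamma_1(g+g'\Delta u)-D_1g.$$

Using $g'u=g-1/g$, we therefore obtain

$$\|d\|\le\|\gamma_1g'd+r\|, \tag{19}$$

where $r=r'+r''$ and

$$r'=\kappa\gamma_0\xi-(\kappa-1)\frac{\gamma_1}g,\qquad r''=\kappa(\gamma_1-\gamma_0)g-D_1g+\kappa D_0g^0.$$

Introduce the weights

$$w_i=1-(\gamma_1g_i')^2=1-\gamma_1^2+\gamma_1^2/g_i^2,\qquad \max\{\delta_1,g_i^{-2}\}\le w_i\le1.$$

Squaring (19) gives $\|\sqrt w\,d\|^2\le2\|\sqrt w\,d\|\,\|r/\sqrt w\|+\|r/\sqrt w\|^2$. Hence

$$\|d/g\|\le\|\sqrt w\,d\|\le(1+\sqrt2)\,\|r/\sqrt w\|. \tag{20}$$

For the first part of $r$, (15) gives

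$$\|r'/\sqrt w\|\le\|gr'\|\le0.61\rho_0^2+3h\sqrt n.$$

For the second part, note that between $t_0$ and $t_1$ the functions $\omega$ and $\omega/a$ change by a factor of at most $1.001$. Thus $|\gamma_1-\gamma_0|\le2.01\,\omega_0|\eta_0|/K$. With (13) and (15), this gives $|r_i''|\le5h\omega_0g_i$.

We claim that $\omega_0\|g/\sqrt w\|\le7\sqrt n$. If $t_0\ge1$, then $\omega_0\le2\delta_0$ and $\delta_1\ge0.99\,\delta_0$. Lemma 3.2.1 gives

$$\omega_0\|g/\sqrt w\|\le\frac{2\delta_0\|g\|}{\sqrt{0.99\,\delta_0}}\le7\sqrt n.$$

If $t_0<1$, then $\omega_0\le2/R^2$, and the same lemma gives $\omega_0\|g/\sqrt w\|\le2\|g\|^2/R^2\le1$. This proves the claim.

Consequently $\|r/\sqrt w\|\le0.61\rho_0^2+38h\sqrt n$. By (20),

$$\rho_1\le\|d/g\|+3h\sqrt n\le2\rho_0^2+100\,h\sqrt n,$$

which implies (18).

It remains to check (14) for step $1$. If $t_1\ge1$, then $|D_1|\le4\omega_1/K\le\delta_1/2$. If $t_1<1$, then $\|g\|\le R$ by Lemma 3.2.1, and so $|D_1|\le8/(KR^2)\le\tau_1/(R\|g\|)$. □

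We measure the starting point by

$$S_0=2+\frac{\|x^0-z^0\|}{\sqrt\mu}+|s_0|+|t_0|.$$

All constants implied by $O(\cdot)$ are absolute. Since $R\ge100n$, we have $\log(KR)=O(\log R)$.

**Lemma 3.2.3** *For every starting point there is a regular step with index $k^*\ge1$ such that*

$$k^*=O(K\log R+\log S_0),\qquad \log(1+t_{k^*})=O(\log(RS_0)).$$

*Proof.* We begin with a bound valid for every step. Equation (10) can be written as $p^+=\gamma g'u^++\gamma/g-Dg$. Moreover, $1-\gamma|g_i'|\ge\max\{\delta,\,1/(2g_i^2)\}$. Hence (16) gives

$$\max\Bigl\{\delta,\frac1{2\|g\|^2}\Bigr\}\,\|u^+\|\le\gamma\sqrt n+2|\hat\tau|\sqrt n\,G+|D|\,\|g\|. \tag{21}$$

*The first step.* We have $|E_0|\le10^5(\sqrt n\|g^0\|+|s_0|)$. If $t_0\ge0$, then $|\Delta t_0|\le2a_0/K$. If $t_0<0$, then $W\le2$, and (8) gives $|\Delta t_0|\le2E_0^2+4+|t_0|$. Since $|\delta'|\le1$ and $|\tau'|\le1$, it follows from (21) that

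$$\log\|g^1\|+\log(1+t_1)=O(\log(RS_0)).$$

By Lemma 3.1.2, $t_k\ge0$ for all $k\ge1$.

*Short steps that are not regular.* Consider such a step with $t\ge0$. Since (14) fails, $D<-\delta/2$, so $t>0$ and $\Delta t<0$. From $|D|\le2\delta|\Delta t|/t$ we get $|\Delta t|>t/4$. Thus $t^+<3t/4$, and Lemma 3.1.2(a) forces $t<1$.

Because $t^+\ge0$, we also have $|D|\le2\delta\le2t^2/R^2$. The failure of (14) then gives $t^2\|g\|>\tau R/2>1$. On the other hand,

$$(t^+)^2\|g^+\|\le0.57\,t^2\|g\|.$$

Hence, starting with step $1$, at most $1+2\log\|g^1\|$ consecutive steps are of this kind. Let $k_1\ge1$ be the first index at which the step is long or regular. Then $k_1$ and $\log\|g^{k_1}\|$ are both $O(\log(RS_0))$. If this step is regular, we take $k^*=k_1$.

*Long steps.* Suppose step $k\ge1$ is long. By Lemmas 3.1.3 and 3.1.2(b), $\eta_{k+1}\ge1/3$. Then $D_{k+1}\ge0$, so step $k+1$ is either long or regular. It therefore suffices to bound the length of the run of long steps that begins at $k_1$.

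Applying (21) twice gives $\log\|g^{k_1+2}\|=O(\log(RS_0))$. For $k\ge k_1+2$ within the run, we have $t_k\ge1/(3K)$. This implies

$$\delta_k\ge\frac1{10K^2R^2},\qquad \frac{|D_k|}{\delta_k}\le\frac{4a_k}{Kt_k}\le13.$$

Using (21), $\eta_k\ge1/3$, and $a\ge(1+t)/\sqrt2$, we obtain

$$\|g^{k+1}\|\le13\|g^k\|+K^2R^3,\qquad 1+t_{k+1}\ge\Bigl(1+\frac1{5K}\Bigr)(1+t_k).$$

So after $O(K\log R)$ steps of the run we have $t_k\ge KR$ and $\log\|g^k\|=O(K\log R+\log S_0)$.

For the rest of the run, $t\ge KR$. Then $\gamma\le K^{-2}$, $0<\hat\tau\le2/(KR)$, and $|D|\le4\gamma a/(Kt)\le\gamma$. As $\|g\|\le\sqrt n+\|u\|$, inequality (21) gives

$$\|u^+\|\le10^{-3}+\tfrac12\|u\|.$$

After another $O(K\log R+\log S_0)$ steps, two consecutive iterates would satisfy $\|u\|\le3\cdot10^{-3}$. The step between them would be short. The run must therefore end by then, and the step that ends it is regular.

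Finally, Lemma 3.1.2(a) gives $\log(1+t_{k^*})\le\log(1+t_1)+2k^*/K$, which proves the second estimate. □

**Theorem 3.1** *Let the interiority assumption hold, let $\mu>0$, and let $R$ satisfy (5). For every $v^0\in\mathbb R^{2n+m+2}$, Newton's method with unit steps on system (6) is well defined and converges Q-quadratically to $v^*$. Thus the radius of its sphere of convergence is infinite.*

*Moreover, there is an absolute constant $C$ such that, for $0<\varepsilon\le0.1$,*

$$\Bigl|\frac{x_i^k}{x_i^*}-1\Bigr|\le\varepsilon\quad\text{and}\quad\Bigl|\frac{z_i^k}{z_i^*}-1\Bigr|\le\varepsilon\qquad(i=1,\dots,n)$$

*whenever*

$$k\ \ge\ C\Bigl(\sqrt n\,\log(RS_0)+\log\log\frac1\varepsilon\Bigr).$$

*Proof.* The iterates exist by Lemma 3.1.1. By Lemmas 3.2.3 and 3.2.2, every step from $k^*$ on is regular. For $k\ge k^*+2$, it follows from (18) and Lemma 3.1.3 that

$$\rho_k\le6\cdot10^{-4},\qquad 0\le E_k\le0.036.$$

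Put $T_k=Kt_k$. While $T_k\ge0.1$, Lemma 3.1.2(c) gives $1+t_{k+1}\le(1-1/(17K))(1+t_k)$. Hence $T_{k_2}\le0.1$ for some $k_2\ge k^*+2$ with $k_2=O(K\log(RS_0))$. By Lemma 3.1.2(d), $T_k\le0.1$ for all $k\ge k_2$.

Put $f_k=10^3\rho_k$. For $k\ge k_2$ we have $f_k\le0.6$ and

$$T_{k+2}\le T_{k+1}^2+0.03f_k^4,\qquad |\eta_k|\le\max\{T_k,T_{k+1}\},$$

$$f_{k+1}\le0.002f_k^2+0.1\bigl(|\eta_k|+|\eta_{k+1}|\bigr).$$

Suppose $T_j,f_j\le\alpha\le0.6$ for all $j\ge k$. These inequalities then give $T_j,f_j\le1.1\alpha^2$ for all $j\ge k+3$. Starting from $\alpha=0.6$, we conclude that

$$T_j,\ f_j\le\alpha_l\equiv(2/3)^{2^l}\qquad\text{for }j\ge k_2+3l. \tag{22}$$

In particular, $t_k\to0$, $E_k\to0$, and $\sum_k\rho_k<\infty$. Since $g_i^{k+1}\le(1+\rho_k)g_i^k$, the vectors $g^k$ are bounded and $u^k$ converges. By (10), $p^k-g^k\to0$. By (9) and the rank condition, $y^k$ converges, and $s_k=\Psi(u^k)-10^{-5}E_k$ converges as well. The limit solves (6), so it is $v^*$. The Jacobian is nonsingular there, so the convergence is Q-quadratic [8].

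For $k>k_2+3l$, (22) gives $\sum_{j\ge k-1}\rho_j=O(\alpha_l)$. Hence $\|u^k-u^*\|_\infty=O(G\alpha_l)$, and (10) gives $\|p^k-p^*\|_\infty=O(G\alpha_l)$. Also,

$$\min\{x_i^*,z_i^*\}=\sqrt\mu\,(g_i^*-|u_i^*|)\ge\frac{\sqrt\mu}{2G}.$$

The relative errors are therefore $O(G^2\alpha_l)$. Taking $l=O(\log\log(R/\varepsilon))$ completes the proof. □

A step on (6) costs essentially the same as a step on (3). The increment $\Delta t$ is given by (8). Equations (9) and (10) then reduce to one linear system with matrix

$$A\,\operatorname{diag}\Bigl(\frac{1+\gamma g'}{1-\gamma g'}\Bigr)A^T,$$

and $\Delta s$ follows by substitution. Unlike the radius estimates in [20], Theorem 3.1 requires neither nondegeneracy nor a small value of $\mu$.

## 4 Sphere of Convergence: Simpler Systems

We now examine two simpler candidates for a system with an infinite sphere.

### 4.1 Polynomial Systems

System (3) comes from (2) by adding unknowns so that the equations become polynomial. The next result shows that no construction of this kind gives an infinite sphere on an open set of data. It is similar in spirit to McMullen's theorem [13] on rational root-finding iterations, but rests on an elementary parity argument.

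Fix $\mu>0$ and a matrix $A$ of rank $m$. Call $A$ *nontrivial* if its null space is not spanned by a set of coordinate vectors. For $x$ with nonzero components, define

$$\pi(x,y)=(Ax,\ A^Ty+\mu X^{-1}e).$$

At real points $AX^2A^T$ is positive definite, so $\pi$ is a local diffeomorphism there. The reality of the preimages in the next proof is well known; see [7].

**Lemma 4.1.1** *If $A$ is nontrivial, then almost every $(b,c)\in\mathbb R^{m+n}$ has at least two real preimages under $\pi$.*

*Proof.* Let $(x,y)$ be a complex preimage of real data. Then $\operatorname{Im}x\in\operatorname{null}(A)$ and $\operatorname{Im}(1/x)\in\operatorname{range}(A^T)$. Orthogonality gives $\sum_i(\operatorname{Im}x_i)^2/|x_i|^2=0$, so the preimage is real.

The number of complex preimages under the dominant rational map $\pi$ is constant outside a proper algebraic set. Since $\pi$ is a local diffeomorphism, it suffices to find two real points with the same image.

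Let $I$ be the set of indices $i$ for which the $i$th coordinate vector lies in neither $\operatorname{null}(A)$ nor $\operatorname{range}(A^T)$. This set is nonempty because $A$ is nontrivial. A generic vector of either subspace is nonzero at every index of $I$, and its other components can be set to zero without leaving the subspace. So there are $d\in\operatorname{null}(A)$ and $d'\in\operatorname{range}(A^T)$, both with support $I$.

For small $\sigma>0$, the equations

$$x_i-\bar x_i=d_i,\qquad x_i\bar x_i=\sigma d_i/d_i'\qquad(i\in I)$$

have real nonzero solutions. Put $x_i=\bar x_i=1$ for $i\notin I$. Then $Ax=A\bar x$ and $1/\bar x-1/x=d'/\sigma$. Hence $\pi(x,0)=\pi(\bar x,\bar y)$ for a suitable $\bar y$. □

**Theorem 4.1** *Let $A$ be nontrivial and $\mu>0$. Let $P(v;b,c)=0$ be a finite system of real polynomial equations in $(v,b,c)$, where $v\in\mathbb R^N$ and the coefficients may depend on $A$ and $\mu$. There is no nonempty open set of strictly feasible data $(b,c)$ on which the system has exactly one real solution, with first $n$ components equal to $x^*(b,c)$.*

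*In particular, a square system of this kind cannot have, throughout such a set, a solution extending $x^*(b,c)$ whose sphere of convergence is infinite.*

*Proof.* Suppose that there is a unique solution $v(b,c)$, extending $x^*(b,c)$, on an open ball of data. This function is semialgebraic. A semialgebraic function on an open set is analytic and algebraic on a dense open subset [4]. We may therefore shrink the ball so that $v$ is analytic and each component is algebraic over $\mathbb R(b,c)$.

Within the meromorphic functions on the ball, consider the fields

$$\mathbb F_1=\mathbb R(b,c,x^*)\ \subseteq\ \mathbb F_2=\mathbb R(b,c,v).$$

The function $y^*$ is rational in $(c,x^*)$, and $(x^*,y^*)$ is a local inverse of $\pi$. So $\mathbb F_1$ is the field of rational functions in independent variables $(x,y)$, with $(b,c)=\pi(x,y)$.

By the primitive element theorem, $\mathbb F_2=\mathbb F_1(\vartheta)$ for some $\vartheta=\sum_j\lambda_jv_j$ with real $\lambda_j$. Let $f\in\mathbb F_1[T]$ be its minimal polynomial, and write $v_j=r_j(\vartheta)$ with $r_j\in\mathbb F_1[T]$. Modulo $f$, we have

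$$P(r(T);\pi(x,y))\equiv0,\qquad \sum_j\lambda_jr_j(T)\equiv T,\qquad r_j(T)\equiv x_j\quad(j\le n).$$

Outside a proper algebraic set $\mathcal Z$ of points $(x,y)$, these identities can be evaluated and $f$ has simple roots. At a real point outside $\mathcal Z$, distinct real roots of $f$ thus give distinct real solutions of $P(\,\cdot\,;\pi(x,y))=0$, each extending $x$.

The image of $\mathcal Z$ under $\pi$ has measure zero. By Lemma 4.1.1, we can choose $(b,c)$ in the ball with at least two real preimages and none in $\mathcal Z$. Distinct preimages have distinct $x$-components.

If $\deg f$ is odd, each of these preimages gives a real solution. If $\deg f$ is even, then at $(x^*,y^*)$ the polynomial $f$ has the real root $\vartheta(b,c)$, and hence a second real root. In both cases there are two real solutions, a contradiction.

For the last assertion, note that at a second solution Newton's method is either undefined or stationary. □

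### 4.2 The Square-Root System

System (4) is analytic and has a unique solution, and its Jacobian is nonsingular everywhere. These properties do not suffice. The following example resembles the known cycles of the Newton-min method for complementarity problems [2].

**Proposition 4.2** *Let*

$$A=\begin{bmatrix}-2&3&-1&0&1&-1\\3&-1&-2&1&-1&0\\1&1&1&-2&-2&-2\end{bmatrix},\qquad b=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad c=(0,2,-1,0,0,-1)^T.$$

*The interiority assumption holds. For all sufficiently small $\mu>0$, Newton's method on (4) has an attracting cycle of period three.*

*Proof.* The vectors $x=(3,3,3,1,1,1)/3$ and $z=(1,1,1,2,2,2)/12$ are strictly feasible. With $d=x-z$, the Newton iterate satisfies the linear equations and

$$x^++z^+=\frac{d\,(x^+-z^+)+4\mu}{\sqrt{d^2+4\mu}}.$$

At $\mu=0$, this sets $z_i^+=0$ where $d_i>0$ and $x_i^+=0$ where $d_i<0$. The following three bases have determinant $\pm1$, and their basic solutions are as shown.

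| Basis | $x$ | $z$ |
|---|---|---|
| $\{1,4,5\}$ | $(-1,0,0,1,-2,0)$ | $(0,2,-1,0,0,-1)$ |
| $\{3,4,6\}$ | $(0,0,-1,-2,0,1)$ | $(2,-1,0,0,-1,0)$ |
| $\{2,5,6\}$ | $(0,-1,0,0,1,-2)$ | $(-1,0,2,-1,0,0)$ |

In each row, $x-z$ has no zero component and is positive exactly on the basis of the next row, taken cyclically. So the three points form a cycle at $\mu=0$. Near each of them the iteration map is smooth jointly in the point and in $\mu$, and it is locally constant when $\mu=0$. The implicit function theorem, applied to the third iterate, gives an attracting cycle for small $\mu$. □

## 5 Monotone Problems and the Self-Dual Embedding

Let $M\in\mathbb R^{n\times n}$ satisfy $x^TMx\ge0$ for all $x$, and suppose that $z=Mx+q$ has a solution with $x,z>0$. Then for each $\mu>0$ it has exactly one positive solution $(x^*,z^*)$ with $XZe=\mu e$ [12]. In system (6), omit $y$ and replace the first two blocks by

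$$z-Mx-\tau q=0. \tag{23}$$

**Theorem 5.1** *Under these assumptions and (5), the conclusions of Theorem 3.1 hold for the resulting system.*

*Proof.* Equation (9) becomes $z^+=Mx^++\hat\tau q$. A pair with $z=Mx$ satisfies $x^Tz\ge0$, which is (7). Apart from determining $y$, Section 3 uses the linear equations only through (7), (9), and the uniqueness of the central point. □

Every linear program, feasible or not, can be embedded in such a problem with $M$ skew-symmetric and $Me+q=e$. The order of $M$ is linear in the dimensions of the program. As $\mu\to0$, the central path of the embedding converges to a point that either yields an optimal pair or shows that none exists [18, 21].

**Corollary 5.2** *Let $M$ be skew-symmetric of order $n$, let $Me+q=e$, and let $0<\mu\le1$. Take $R=100n^2/\sqrt\mu$. Then Newton's method on the lifted system converges from every starting point. It reaches relative accuracy $\varepsilon\le 0.1$ in*

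$$O\Bigl(\sqrt n\,\log\frac{nS_0}{\mu}+\log\log\frac1\varepsilon\Bigr)$$

*iterations, uniformly in $M$ and $q$.*

*Proof.* Skew-symmetry gives $(x^*-e)^T(z^*-e)=0$. Hence $e^T(x^*+z^*)=n(1+\mu)\le2n$, so (5) holds and Theorem 5.1 applies. □

## 6 Conclusion

For nondegenerate linear programs, the radius of the sphere of convergence is of order $\mu$ for the barrier system and is bounded below for the primal-dual system [20]. We have shown that it is infinite for system (6), for every strictly feasible linear program and every $\mu>0$, provided that $R$ satisfies (5). From any starting point, the iteration bound has the $\sqrt n$ dependence of short-step path following. Polynomial systems cannot have an infinite sphere on an open set of data when $A$ is nontrivial, and the square-root system alone can cycle.

These results concern exact arithmetic. The constants $10^5$ and $10^6$ were chosen to simplify the proofs, and we make no claim of practical efficiency or of good conditioning as $\mu\to0$. Two questions remain open: whether a comparably simple analytic system equivalent to (3) can dispense with the bound $R$, and whether the construction extends to semidefinite programming.

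## References

[1] Albersmeyer, J., and Diehl, M., The Lifted Newton Method and Its Application in Optimization, SIAM J. Optim. 20 (2010) 1655–1684.

[2] Ben Gharbia, I., and Gilbert, J.C., Nonconvergence of the Plain Newton-min Algorithm for Linear Complementarity Problems with a P-matrix, Math. Program. 134 (2012) 349–364.

[3] Ben-Israel, A., Newton's Method with Modified Functions, Contemp. Math. 204 (1997) 39–50.

[4] Bochnak, J., Coste, M., and Roy, M.-F., Real Algebraic Geometry, Springer, Berlin, 1998.

[5] Burke, J.V., and Xu, S., The Global Linear Convergence of a Noninterior Path-Following Algorithm for Linear Complementarity Problems, Math. Oper. Res. 23 (1998) 719–734.

[6] Chen, B., and Harker, P.T., A Non-Interior-Point Continuation Method for Linear Complementarity Problems, SIAM J. Matrix Anal. Appl. 14 (1993) 1168–1190.

[7] De Loera, J.A., Sturmfels, B., and Vinzant, C., The Central Curve in Linear Programming, Found. Comput. Math. 12 (2012) 509–540.

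[8] Dennis, J.E., and Schnabel, R.B., Numerical Methods for Unconstrained Optimization and Nonlinear Equations, Prentice-Hall, Englewood Cliffs, NJ, 1983.

[9] El-Bakry, A.S., Tapia, R.A., Tsuchiya, T., and Zhang, Y., On the Formulation and Theory of the Newton Interior-Point Method for Nonlinear Programming, J. Optim. Theory Appl. 89 (1996) 507–541.

[10] Jiang, S., Kyng, R., and Zöcklein, G., Solving Linear Programs in Truly Matrix Multiplication Time, arXiv:2612.24403, 2026.

[11] Kanzow, C., Some Noninterior Continuation Methods for Linear Complementarity Problems, SIAM J. Matrix Anal. Appl. 17 (1996) 851–868.

[12] Kojima, M., Mizuno, S., and Yoshise, A., A Polynomial-Time Algorithm for a Class of Linear Complementarity Problems, Math. Program. 44 (1989) 1–26.

[13] McMullen, C., Families of Rational Maps and Iterative Root-Finding Algorithms, Ann. of Math. 125 (1987) 467–493.

[14] Ortega, J.M., and Rheinboldt, W.C., Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

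[15] Qi, L., Sun, D., and Zhou, G., A New Look at Smoothing Newton Methods for Nonlinear Complementarity Problems and Box Constrained Variational Inequalities, Math. Program. 87 (2000) 1–35.

[16] Renegar, J., A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming, Math. Program. 40 (1988) 59–93.

[17] Roos, C., A Full-Newton Step O(n) Infeasible Interior-Point Algorithm for Linear Optimization, SIAM J. Optim. 16 (2006) 1110–1136.

[18] Roos, C., Terlaky, T., and Vial, J.-Ph., Theory and Algorithms for Linear Optimization: An Interior Point Approach, Wiley, Chichester, 1997.

[19] Smale, S., Algorithms for Solving Equations, Proceedings of the International Congress of Mathematicians, Berkeley, 1986, 172–195.

[20] Villalobos, M.C., Tapia, R.A., and Zhang, Y., The Behavior of Newton-type Methods on Two Equivalent Systems from Linear Programming, Technical Report CRPC-TR98770-S, Rice University, 1998, revised 1999.

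[21] Ye, Y., Todd, M.J., and Mizuno, S., An $O(\sqrt nL)$-Iteration Homogeneous and Self-Dual Linear Programming Algorithm, Math. Oper. Res. 19 (1994) 53–67.
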